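# Sequential change-point detection via online convex optimization without a smallest change

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cao, Xie, Xie and Xu showed that, in a $d$-parameter exponential family, detectors built from online mirror descent lose $O(\log\log\gamma)$ in delay against the best detector with average run length $\gamma$. Their bound, like the sharper expansions known for mixture rules, concerns changes of fixed size. We let the post-change parameter range over a full neighborhood of the pre-change parameter, and we measure the delay lost against an oracle that knows it, in units of Kullback–Leibler information. We prove that the minimax loss is
$$\Big(\frac d2+1\Big)\log\log\gamma-\frac d2-\log\Big[\Big(\frac d2+1\Big)\Gamma\Big(\frac d2\Big)\Big]+o(1)$$
under both Pollak's and Lorden's criteria. The familiar coefficient $d/2$ becomes $d/2+1$, and the constant depends only on the dimension. Under Pollak's criterion the value is attained by mirror descent estimators run at many learning rates.

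## 1. Introduction

A sequential detector must raise an alarm soon after the distribution of a data stream changes, while keeping its average run length (ARL) to a false alarm above a level $\gamma$. We study independent observations from a $d$-parameter exponential family. The pre-change parameter $\theta_0$ is known and the post-change parameter $\theta$ is not. We write $I=I(\theta,\theta_0)$ for the Kullback–Leibler divergence.

Cao, Xie, Xie and Xu [1] estimate $\theta$ by online mirror descent (OMD) and insert the estimates into a likelihood ratio. Their main result turns a logarithmic regret bound into the delay bound $(\log\gamma+O(\log\log\gamma))/I$. For each fixed $\theta$, their procedures are therefore within $O(\log\log\gamma)$ of the smallest delay possible at that $\theta$. This paper makes the comparison uniform in $\theta$ and finds its exact minimax value.

### 1.1. Motivation: The size of the change is unknown

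One reason to estimate $\theta$ is to avoid naming a smallest change of interest. A limit taken at fixed $\theta$ does not show that this has been achieved. An oracle that knows $\theta$ has delay about $\log(\gamma I)/I$, which for weak changes is far below $\log\gamma/I$. Indeed, the adaptive CUSUM of [1] and the generalized likelihood ratio (GLR) procedure can be slower than the oracle by an arbitrarily large factor (Section 3.3). We ask how close one procedure can come to the oracle for all change sizes at once.

### 1.2. Application scenario: Weak changes in a network

Suppose each edge of a network is active at each time with a known probability. An intruder who knows the false-alarm level may perturb these probabilities only slightly, so that $I$ is a negative power of $\gamma$. A hardware fault may change them drastically. The same monitor must handle both events.

### 1.3. Contributions

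Throughout, put
$$\ell=\log\gamma,\qquad a=\frac d2+1,\qquad r_\gamma=a\log\ell-\frac d2-\log\big(a\,\Gamma(d/2)\big).$$

First, we construct a procedure from $O(\log^2\gamma)$ OMD estimators whose delay bound holds uniformly in $\theta$, with leading term $\log(\gamma I)/I$ (Theorem 2). At each fixed $\theta$, the bound reduces to $(\log\gamma+\frac d2\log\log\gamma+O(1))/I$.

Second, we show that the minimax loss against the oracle is $r_\gamma+o(1)$ (Corollary 1, the main result). The lower bound covers all stopping rules. No non-lattice condition is needed, so Bernoulli and Poisson data are included.

### 1.4. Literature and related work

The closest result is that of Siegmund and Yakir [2]. For multidimensional exponential families, they give a lower bound on the information needed for detection and show that a mixture Shiryaev–Roberts rule attains it up to $o(1)$. Lorden and Pollak [3,4] obtain second-order optimality with non-anticipating estimators, an idea of Robbins and Siegmund [5]. Later recursive procedures have remainders $O(\sqrt{\log\gamma})$ [6] and $O((\log\log\gamma)^2)$ [7]. All these expansions have leading term $\log\gamma/I$ and concern changes of fixed size, for which the sharp second-order coefficient is $d/2$.

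Vanishing alternatives are classical in one-sided testing [5,8,9]. In change detection, grids of change sizes are used in [10,11], and [12] studies CUSUM when a *known* post-change law approaches the pre-change law as $\gamma$ grows. To our knowledge, the minimax loss over all change sizes has not been determined before, even to leading order.

Several of our tools are borrowed:

- The regret identity is due to Azoury and Warmuth [13]. Mixing learning rates is standard in online learning [14].
- The head start follows [15]. The two ways of averaging over change times come from [16] and [17].
- Lemma 5 is the inequality behind Wald's approximation to the CUSUM run length; see [18].
- The constants in Lemma 2 are the classical Brownian ones; see [19].
- The penalty $\log(\gamma/m)$ for a window of length $m$ is adapted from multiscale testing [20].
- Deriving a lower bound from an estimator follows Rissanen's argument in universal coding [21].

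## 2. Preliminaries

Under $\mathbb P_{\theta,\nu}$ the observations $X_i$ are independent, with density $f_{\theta_0}$ for $i\le\nu$ and $f_\theta$ for $i>\nu$. Under $\mathbb P_\infty$ there is no change. The $\sigma$-algebra $\mathcal F_t$ is generated by $X_1,\dots,X_t$ and any independent randomization. A procedure is a stopping time $T\ge1$.

### 2.1. One-sided sequential hypothesis test

A *run* is an OMD estimator $\hat\theta^h_{k,i}$ that starts after time $k$ and uses step sizes $1/(h+1),1/(h+2),\dots$ (Section 2.4). We call $h\ge1$ its *offset*. Its likelihood ratio
$$\Lambda^h_{k,t}=\prod_{i=k+1}^t\frac{f_{\hat\theta^h_{k,i-1}}(X_i)}{f_{\theta_0}(X_i)}$$
is a $\mathbb P_\infty$-martingale with mean one. An offset $h$ suits changes with $I\approx1/h$. To test $\theta=\theta_0$ we use
$$\tau(b)=\inf\Big\{t:\sum_{j\ge0:\,2^j<t}\frac{\Lambda^{2^j}_{2^j,t}}{(j+1)(j+2)}\ge e^b\Big\}.$$

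### 2.2. Sequential change-point detection

Pollak's delay, which is the criterion of [1], and Lorden's delay are
$$\mathrm{CADD}_\theta(T)=\sup_{\nu\ge0}\mathbb E_{\theta,\nu}[T-\nu\mid T>\nu],\qquad \mathrm{WADD}_\theta(T)=\sup_{\nu\ge0}\operatorname{ess\,sup}\mathbb E_{\theta,\nu}[(T-\nu)^+\mid\mathcal F_\nu].$$
Always $\mathrm{CADD}\le\mathrm{WADD}$. Let $D_\theta$ denote either one. The oracle delay and the *loss* of $T$ are
$$D^*_\theta=\inf_{\mathbb E_\infty T\ge\gamma}D_\theta(T),\qquad \mathcal E_\theta(T)=I\,[D_\theta(T)-D^*_\theta].$$
For CADD, the bracket is the quantity bounded in Corollary 3 of [1].

Our procedure has one tuning parameter $\varepsilon\in(0,1/16]$. It uses the offsets $h=e^{j\varepsilon}$, $j=0,1,\dots$, with $h\le\varepsilon^3\gamma$. Define
$$q(v)=a\ell^{-a}v^{d/2}+\frac{\varepsilon}{(1+v)^2}+\frac{\varepsilon}{(1+\ell-v)^2},\qquad 0\le v\le\ell,$$
$$w_h=\varepsilon\, q\big(\log(\gamma/h)\big),\qquad s_h=\lceil\varepsilon h\rceil,\qquad L_h=\frac h\varepsilon\log\frac\gamma h .$$
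A run with offset $h$ starts at each time $k=0,s_h,2s_h,\dots$ and is alive while $0<t-k\le L_h$. Its weight is $c_{h,k}=w_hs_h$ for $k>0$. The first run gets a head start: $c_{h,0}=w_h(s_h+h/\varepsilon)$. The procedure is
$$R_t=\sum_{(h,k)\text{ alive at }t}c_{h,k}\Lambda^h_{k,t},\qquad T_{\gamma,\varepsilon}=\inf\{t:R_t\ge(1+5\varepsilon)\gamma\}.$$
At most $4\ell^2/\varepsilon^3$ runs are alive at any time. Each stores $O(d)$ numbers and uses only the current sample.

### 2.3. Exponential family

Let $f_\theta=\exp\{\theta^\top\phi-\Phi(\theta)\}$ be a minimal exponential family with natural parameter space $\Theta\subset\mathbb R^d$. The post-change parameter lies in $\Theta_1\setminus\{\theta_0\}$, where $\Theta_1\subset\operatorname{int}\Theta$ is any compact neighborhood of $\theta_0$. Fix a compact convex set $\Theta_2\subset\operatorname{int}\Theta$ whose interior contains $\Theta_1$.

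After an affine change of coordinates and a change of base measure, we may assume
$$\theta_0=0,\qquad\Phi(0)=0,\qquad\nabla\Phi(0)=0,\qquad\nabla^2\Phi(0)=\mathrm{Id}.$$
Positive constants $c,C$ depend only on the family, $\Theta_1$ and $\Theta_2$. Subscripts show further dependence.

### 2.4. Online convex optimization algorithms for non-anticipating estimators

Write $Y_i=\phi(X_i)$ and $S_t=Y_1+\dots+Y_t$. The run $(h,k)$ starts from $\hat\mu_k=0$ and $\hat\theta^h_{k,k}=0$. At each time $i>k$ it performs three steps:

1. Multiply $\Lambda$ by $f_{\hat\theta^h_{k,i-1}}(X_i)/f_0(X_i)$.
2. Set $\hat\mu_i=\hat\mu_{i-1}+(Y_i-\hat\mu_{i-1})/(h+i-k)$.
3. Set $\hat\theta^h_{k,i}=\arg\max_{\vartheta\in\Theta_2}\{\vartheta^\top\hat\mu_i-\Phi(\vartheta)\}$.

This is Algorithm 1 of [1] with shifted step sizes and lazy projection, meaning that the projected point is not fed back into step 2.

## 3. Uniform asymptotic optimality of one-sample update schemes

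From now on, $x=x(\theta)=\log(\gamma I)$.

### 3.1. One-sided sequential hypothesis test

We begin with a uniform counterpart of Theorem 1 and Corollary 1 of [1].

**Theorem 1.** *For $b\ge1$ we have $\mathbb P_\infty(\tau(b)<\infty)\le e^{-b}$. For every $\theta\in\Theta_1\setminus\{0\}$,*
$$I\,\mathbb E_{\theta,0}\tau(b)\le b_\theta+\frac d2\log b_\theta+C,\qquad b_\theta=b+2\log\big(1+\log^+(1/I)\big).$$

By Farrell's theorem [8], a term of order $\log\log(1/I)$ is unavoidable here. One-sided tests thus have unbounded loss as $\theta\to0$, so we analyze change detection directly.

### 3.2. Sequential change-point detection

Below, $\varepsilon\le\varepsilon_0$ for a small constant $\varepsilon_0$, and $\gamma\ge\gamma_0(\varepsilon)$ is large. Neither bound depends on $\theta$.

**Theorem 2 (Uniform delay bound).** *For every $\theta\in\Theta_1\setminus\{0\}$,*
$$I\,\mathrm{WADD}_\theta(T_{\gamma,\varepsilon})\le x^++\min\Big\{a\log\ell,\ \frac d2\log(1+x^+)+2\log\big(1+\min\{x^+,\log^+(1/I)\}\big)\Big\}+C_\varepsilon .$$

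To reach the exact constant for WADD, we add a mixture of CUSUM statistics. Define the probability density
$$p_\gamma(\vartheta)=\frac{a\,\Gamma(d/2)}{\ell^{a}}\left(\frac{\log(\gamma|\vartheta|^2/2)}{\pi|\vartheta|^2}\right)^{d/2},\qquad \gamma^{-1}\le|\vartheta|^2/2\le1 .$$
Under $p_\gamma$, the direction is uniform and $v=\log(\gamma|\vartheta|^2/2)$ has density $a\ell^{-a}v^{d/2}$ on $[0,\ell]$. Let $W_0^\vartheta=0$, $W_t^\vartheta=(W^\vartheta_{t-1}+\vartheta^\top Y_t-\Phi(\vartheta))^+$ and $\psi(w)=e^w-1-w$. Set
$$U_t=\int_{\Theta_1}\frac{\psi(W_t^\vartheta)}{\Phi(\vartheta)}\,p_\gamma(\vartheta)\,d\vartheta,\qquad T'_{\gamma,\varepsilon}=T_{\gamma/\varepsilon,\varepsilon}\wedge\inf\Big\{t:U_t\ge\frac\gamma{1-2\varepsilon}\Big\}.$$

**Lemma 1 (ARL).** *Both $T_{\gamma,\varepsilon}$ and $T'_{\gamma,\varepsilon}$ have ARL at least $\gamma$. With $L=\lfloor\varepsilon\gamma\rfloor$, every integer $s$ satisfies*
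$$\mathbb P_\infty(T_{\gamma,\varepsilon}>s)\ge(1-8\varepsilon)\,\mathbb P_\infty(T_{\gamma,\varepsilon}>s-L).$$

Let $C_E$ be Euler's constant. Put $\kappa=1+C_E$ for CADD and $\kappa=1$ for WADD.

**Lemma 2 (Oracle).** *For both criteria, $ID_\theta^*\ge x^+-C$. If $\theta\to0$ and $x\to\infty$, then $ID^*_\theta=x-\kappa+o(1)$.*

By Theorem 2 and Lemma 2, for fixed $\varepsilon$ the ratio $D_\theta(T_{\gamma,\varepsilon})/D_\theta^*$ tends to one along every sequence with $\gamma I\to\infty$. The next two theorems identify the worst-case loss.

**Theorem 3 (Sharp upper bound).** *Let $T=T_{\gamma,\varepsilon}$ for CADD and $T=T'_{\gamma,\varepsilon}$ for WADD. Then*
$$\limsup_{\varepsilon\to0}\ \limsup_{\gamma\to\infty}\Big[\sup_{\theta\in\Theta_1\setminus\{0\}}\mathcal E_\theta(T)-r_\gamma\Big]\le0.$$

**Theorem 4 (Lower bound).** *Fix $0<\delta<1/2$ and either criterion. Put $\rho_T(\theta)=ID_\theta(T)-x+\kappa$. As $\gamma\to\infty$, uniformly over all $T$ with $\mathbb E_\infty T\ge\gamma$,*
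$$\int_{\{\theta\in\Theta_1:\ \delta\ell\le x\le(1-\delta)\ell\}}e^{\,r_\gamma-\rho_T(\theta)}\,p_\gamma(\theta)\,d\theta\le1+o(1).$$

On this region $\rho_T=\mathcal E_\theta(T)+o(1)$ by Lemma 2. So the part of the region where a procedure has loss below $r_\gamma-u$ has $p_\gamma$-measure at most $e^{-u}+o(1)$.

**Corollary 1 (Minimax loss).** *Under both CADD and WADD, as $\gamma\to\infty$,*
$$\inf_{\mathbb E_\infty T\ge\gamma}\ \sup_{\theta\in\Theta_1\setminus\{\theta_0\}}I(\theta,\theta_0)\,\big[D_\theta(T)-D^*_\theta\big]=\Big(\frac d2+1\Big)\log\log\gamma-\frac d2-\log\Big[\Big(\frac d2+1\Big)\Gamma\Big(\frac d2\Big)\Big]+o(1).$$
*The procedures of Theorem 3 attain this value when $\varepsilon=\varepsilon(\gamma)\to0$ slowly enough. For fixed $\varepsilon$, the procedure $T_{\gamma,\varepsilon}$ attains it up to $O(1)$ under both criteria.*

### 3.3. Example: Regret bound and the role of the offset

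The upper bounds rest on a regret inequality that holds at all times simultaneously. Here $\|\cdot\|_p$ is the $L^p$ norm.

**Lemma 3.** *Under $\mathbb P_{\theta,\nu}$, with $\theta\in\Theta_1$, there is a variable $\xi=\xi_{h,k}\ge0$ depending only on the observations after time $k$ such that, for all $m\ge1$ and $\vartheta\in\Theta_2$,*
$$\log\Lambda^h_{k,k+m}\ge\vartheta^\top(S_{k+m}-S_k)-(h+m)\Phi(\vartheta)-\frac d2\log\Big(1+\frac mh\Big)-\xi,$$
*and $\|\xi\|_2\le C\big[h^{-1/2}+(1+(\nu-k)^+/h)|\theta|\big]$.*

Detection takes about $x/I$ samples. At that horizon the regret bound is $\frac d2\log x+O(1)$ when $h\asymp1/I$, against $\frac d2\log(x/I)+O(1)$ when $h=1$. The next result shows that the standard procedures do lose much more than $r_\gamma$.

**Proposition 1.** *Let $f_\theta=\mathcal N(\theta,\mathrm{Id})$ and $I=\gamma^{-\beta}$ with $0<\beta<1$. Let $T$ be the GLR procedure, or the adaptive CUSUM of [1] with step sizes $1/i$ and no projection, with threshold $(1+o(1))\log\gamma$. Under both criteria,*
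$$\mathcal E_\theta(T)\ge(\beta-o(1))\log\gamma,\qquad \liminf_{\gamma\to\infty} D_\theta(T)/D_\theta^*\ge1/(1-\beta).$$

## 4. Numerical examples

The constants in Corollary 1 are as follows.

| $d$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Coefficient of $\log\log\gamma$ | 1.5 | 2 | 2.5 | 3 |
| Constant term | −1.478 | −1.693 | −2.296 | −3.099 |

For $d=1$, $\gamma=10^6$ and $I=10^{-3}$, the classical term $\log\gamma/I$ is about 13,800 samples. The oracle CADD formula gives about 5,300, and adding $r_\gamma/I$ gives about 7,800. These figures evaluate the asymptotic formulas with the $o(1)$ terms dropped. They are not simulations.

## 5. Conclusion

When no smallest change is specified, the minimax cost of not knowing the post-change parameter is $r_\gamma+o(1)$. The part $\frac d2\log\log\gamma$ pays for estimating the parameter at a known scale. The additional $\log\log\gamma$ pays for choosing among about $\log\gamma$ scales. Our results assume a fixed dimension, a compact parameter set and a known pre-change law, and they give no rate for the $o(1)$ term.

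## References

1. Y. Cao, L. Xie, Y. Xie, H. Xu. Sequential change-point detection via online convex optimization. *Entropy* 20 (2018); arXiv:1705.06995.
2. D. Siegmund, B. Yakir. Minimax optimality of the Shiryayev–Roberts change-point detection rule. *J. Statist. Plann. Inference* 138 (2008).
3. G. Lorden, M. Pollak. Nonanticipating estimation applied to sequential analysis and changepoint detection. *Ann. Statist.* 33 (2005).
4. G. Lorden, M. Pollak. Sequential change-point detection procedures that are nearly optimal and computationally simple. *Sequential Anal.* 27 (2008).
5. H. Robbins, D. Siegmund. The expected sample size of some tests of power one. *Ann. Statist.* 2 (1974).
6. L. Xie, G. Moustakides, Y. Xie. Window-limited CUSUM for sequential change detection. arXiv:2206.06777.
7. T. Halme, H. V. Poor, V. Koivunen. Adaptive sequential change detection using mixtures of predictive distributions. arXiv:2606.05072.
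8. R. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. *Ann. Math. Statist.* 35 (1964).
9. S. Agrawal, A. Ram, A. Ramdas. On stopping times of power-one sequential tests: tight lower and upper bounds. arXiv:2504.19952.
10. Y. Chen, T. Wang, R. Samworth. High-dimensional, multiscale online changepoint detection. arXiv:2003.03668.
11. J. Shin, A. Ramdas, A. Rinaldo. E-detectors: a nonparametric framework for sequential change detection. arXiv:2203.03532.
12. A. Ramtin, P. Nain, D. Towsley. Quickest change detection in discrete-time in presence of a covert adversary. arXiv:2601.20022.
13. K. Azoury, M. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. *Mach. Learn.* 43 (2001).
14. T. van Erven, W. Koolen. MetaGrad: multiple learning rates in online learning. *NeurIPS* (2016).
15. A. Tartakovsky, M. Pollak, A. Polunchenko. Third-order asymptotic optimality of the generalized Shiryaev–Roberts changepoint detection procedures. arXiv:1005.1129.
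16. M. Pollak, A. Tartakovsky. On optimality properties of the Shiryaev–Roberts procedure. arXiv:0710.5935.
17. G. Moustakides. Optimal stopping times for detecting changes in distributions. *Ann. Statist.* 14 (1986).
18. R. Khan. Wald's approximations to the average run length in cusum procedures. *J. Statist. Plann. Inference* 2 (1978).
19. M. Pollak, D. Siegmund. A diffusion process and its applications to detecting a change in the drift of Brownian motion. *Biometrika* 72 (1985).
20. L. Dümbgen, V. Spokoiny. Multiscale testing of qualitative hypotheses. *Ann. Statist.* 29 (2001).
21. J. Rissanen. Universal coding, information, prediction, and estimation. *IEEE Trans. Inform. Theory* 30 (1984).
22. D. Dufresne. The distribution of a perpetuity, with applications to risk theory and pension funding. *Scand. Actuar. J.* (1990).
23. G. Lorden. On excess over the boundary. *Ann. Math. Statist.* 41 (1970).

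## Appendix A. Proofs

Write $\mu=\nabla\Phi(\theta)$, $J=\nabla^2\Phi(\theta)$, $Z_t=\theta^\top S_t-t\Phi(\theta)$ and $H(\lambda)=\Phi(\theta+\lambda)-\Phi(\theta)-\lambda^\top\mu$. On $\Theta_2$, the function $\Phi$ is smooth and strongly convex, and each moment of $Y_1$ is bounded. Consequently:

- Each of $I$, $\Phi(\theta)$ and $|\mu|^2/2$ is comparable to $|\theta|^2$ and equals $\frac12|\theta|^2(1+O(|\theta|))$.
- $J=\mathrm{Id}+O(|\theta|)$, and $H(\lambda)=\frac12|\lambda|^2(1+O(|\theta|+|\lambda|))$ for small $\lambda$.
- $\mathbb E_\infty e^{Z_1/2}=\mathbb E_{\theta,0}e^{-Z_1/2}=e^{\Phi(\theta/2)-\Phi(\theta)/2}\le e^{-cI}$.

Extend the sample to indices $i\le0$ by independent $f_0$ variables that no procedure sees. For $t\in\mathbb Z$ put
$$Z'_t=Z_{\nu+t}-Z_\nu,\qquad M_t=S_{\nu+t}-S_\nu-t\mu .$$
Let $\sigma(y)=\inf\{t\ge1:Z_t'>y\}$. Non-integer time indices are rounded down.

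As $\theta\to0$, Donsker's theorem for triangular arrays shows that $s\mapsto-Z'_{s/I}$ converges weakly on compact intervals to $\mathcal Z_s=\sqrt2B_s-|s|$, where $B$ is two-sided Brownian motion. The variable $\sup_{s\ge0}\mathcal Z_s$ is standard exponential. By [22], so is $1/\int_0^\infty e^{\mathcal Z_s}ds$. For independent standard exponentials $E_1,E_2$, we thus have
$$\mathbb E\log\int_{\mathbb R}e^{\mathcal Z_s}ds=\mathbb E\log(E_1+E_2)-2\,\mathbb E\log E_1=1+C_E.\tag{1}$$

### A.1. Regret and auxiliary lemmas

**Proof of Lemma 3.** By shifting time, take $k=0$. Let $F(v)=\max_{\vartheta\in\Theta_2}\{\vartheta^\top v-\Phi(\vartheta)\}$, with Bregman divergence $B_F$. Then $F(0)=0$, $\hat\theta_i=\nabla F(\hat\mu_i)$ and $\hat\mu_i=S_i/(h+i)$. The update rule gives
$$(h+i)F(\hat\mu_i)-(h+i-1)F(\hat\mu_{i-1})=\hat\theta_{i-1}^\top Y_i-\Phi(\hat\theta_{i-1})+(h+i)B_F(\hat\mu_i,\hat\mu_{i-1}).$$
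Summing yields $\log\Lambda^h_{0,m}=(h+m)F(\hat\mu_m)-A_m$, where $A_m=\sum_{i\le m}(h+i)B_F(\hat\mu_i,\hat\mu_{i-1})$. So the stated inequality holds with $\xi=\sup_m|A_m-\frac d2\log(1+m/h)|$.

The gradient of $F$ is globally Lipschitz. On a fixed neighborhood of $\nabla\Phi(\Theta_1)$, the function $F$ is smooth, with $\nabla^2F(\mu)=J^{-1}$. Hence, for all $v,v'$,
$$\big|B_F(v',v)-\tfrac12(v'-v)^\top J^{-1}(v'-v)\big|\le C|v'-v|^2(|v-\mu|+|v'-\mu|).$$
Let $e_i=|\hat\mu_i-\mu|$ and $\chi_i=(Y_i-\mu)^\top J^{-1}(Y_i-\mu)$. Moment bounds for independent sums give $\|e_i\|_6\le C$ and
$$\|e_i\|_6\le C(h+i)^{-1/2}+C|\theta|(h+\nu)/(h+i).$$
By Hölder's inequality,
$$\sum_{i\ge1}\Big\|(h+i)B_F(\hat\mu_i,\hat\mu_{i-1})-\frac{\chi_i}{2(h+i)}\Big\|_2\le C\sum_{i\ge1}\frac{\|e_{i-1}\|_6+\|e_i\|_6}{h+i}\le C\big[h^{-1/2}+(1+\nu/h)|\theta|\big].$$
The $\chi_i$ are independent with bounded variances. Doob's inequality therefore bounds the $L^2$ norm of $\sup_m|\sum_{i\le m}(\chi_i-\mathbb E\chi_i)/(h+i)|$ by $Ch^{-1/2}$. Finally, $\mathbb E\chi_i=d$ for $i>\nu$, $\mathbb E\chi_i=d+O(|\theta|)$ for $i\le\nu$, and $|\sum_{i\le m}(h+i)^{-1}-\log(1+m/h)|\le1/h$. Adding these errors proves the bound on $\xi$. ∎

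**Lemma 4.** *Let $\mathbb P$ be a law under which the observations after $\nu$ are i.i.d. $f_\theta$ and independent of $\mathcal F_\nu$. Let $N$ be a stopping time for $(\mathcal F_{\nu+t})$. Suppose $b\ge1$, $d'\in\{0,d\}$, $\|\Omega\|_2\le C$, and*
$$Z'_t\le b+\frac{d'}2\log(1+tI)+\Omega\qquad(1\le t<N).\tag{2}$$
*Put $y_1=b+\frac{d'}2\log b$.*

*(a) We have $I\,\mathbb EN\le y_1+C$. Also $\mathbb P(N\ge t)\le C(tI)^{-2}$ whenever $tI\ge Cb$.*

*(b) Consider a sequence of such problems with $\theta\to0$, and levels $y^*\to\infty$ with $y^*\ge y_1-O(1)$. Suppose an integrable variable $\Xi$ satisfies $\limsup\mathbb P(N>\sigma(y^*+u))\le\mathbb P(\Xi\le-u)$ for every real $u$. Then $\limsup(I\,\mathbb EN-y^*)\le-\mathbb E\Xi$.*

*Proof.* Lorden's inequality [23, Theorem 3] bounds the second moment of the overshoot of a random walk with increments $z$ and positive drift, over any level $y\ge0$, by $\frac43\mathbb E(z^+)^3/\mathbb Ez$. Here this is at most $C|\theta|$. With $\eta=|\theta|^{1/4}$, Wald's identity gives $I\,\mathbb E\sigma(y)\le y+C\eta^2$.

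For $y_0\ge0$, put $\sigma_j=\sigma(y_0+j\eta)$. Then
$$N\le\sigma_0+\sum_{j\ge0}(\sigma_{j+1}-\sigma_j)\mathbf 1\{N>\sigma_j\}.$$
Given the past at $\sigma_j$, the mean of $I(\sigma_{j+1}-\sigma_j)$ is at most $\eta+C\eta^2$. Comparing the sum with an integral gives
$$I\,\mathbb EN\le y_0+C\eta+(1+C\eta)\int_{y_0}^\infty\mathbb P(N>\sigma(y))\,dy.\tag{3}$$

Chernoff's bound gives $\mathbb P(\sigma(y)>t)\le Ce^{y/2-cIt}$. So $\mathbb P(\sigma(y)>C_1y/I)\le Ce^{-y}$ for some constant $C_1$. If $y=y_1+u$ with $u\ge0$, and both $\sigma(y)<N$ and $\sigma(y)\le C_1y/I$, then (2) forces $\Omega\ge u-\frac d2\log(1+u)-C$. Therefore
$$\mathbb P(N>\sigma(y_1+u))\le C(1+u)^{-2}.\tag{4}$$
Taking $y_0=y_1$ in (3) proves the first claim in (a). For the second, apply (4) and the Chernoff bound at $y=tI/(2C_1)$.

For (b), take $y_0=y^*-A$ with $A$ fixed. By (4) and the reverse Fatou lemma,
$$\limsup(I\,\mathbb EN-y^*)\le-A+\int_{-A}^\infty\mathbb P(\Xi\le-u)\,du=\mathbb E\max(-\Xi,-A).$$
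Let $A\to\infty$. ∎

**Lemma 5.** *Let $z_t$ be i.i.d. and integrable with $\mathbb Ee^{z_1}=1$. Let $W_0=0$ and $W_t=(W_{t-1}+z_t)^+$. Every integrable stopping time satisfies $\mathbb E\psi(W_T)\le|\mathbb Ez_1|\,\mathbb ET$.*

*Proof.* We have $\psi(w^+)\le\psi(w)$ and $\mathbb E\psi(w+z_1)=\psi(w)+|\mathbb Ez_1|$. Apply optional stopping and Fatou's lemma. ∎

**Lemma 6.** *Let $|\theta|\le1/\ell$, $1\le n\le\gamma$ and $nI\le\ell$. With $\mathbb P_{\theta,0}$-probability $1-O(1/\ell)$, every window $(i,i+m]\subset(0,2n]$ with $m\ge\ell^3$ satisfies*
$$mI-\ell^{2/3}\le\frac{|S_{i+m}-S_i|^2}{2m}\le mI+\log\frac nm+\ell^{2/3}.$$
*For the Gaussian family this holds for all $m\ge1$.*

*Proof.* Put $u_m=\log(2n/m)+\ell^{1/4}\le2\ell$ and $\Delta=M_{i+m}-M_i$. Take a net of $O(\ell^{d+1})$ points in $\{\gamma^{-1}\le|\lambda|\le2/\ell\}$ that approximates each point with relative error at most $1/\ell$. In the Gaussian case, where $H(\lambda)=|\lambda|^2/2$ exactly, use outer radius $2\sqrt\ell$.

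Suppose some window has $|\Delta|^2>2mu_m$. Choose a net point $\lambda$ approximating $\sqrt{2u_m/m}\,\Delta/|\Delta|$. Then $mH(\lambda)=u_m+O(1)$ and
$$\lambda^\top\Delta-mH(\lambda)\ge u_m-C\ge\log^+(2nH(\lambda))+\tfrac12\ell^{1/4}.$$
So the CUSUM with increments $\lambda^\top(Y_t-\mu)-H(\lambda)$ reaches the last level by time $2n$. By Lemma 5 this has probability at most $2e^{-\ell^{1/4}/2}$. A union bound over the net shows that, with probability $1-O(1/\ell)$, all windows have $|\Delta|^2\le2mu_m$.

On that event, write the statistic as $m|\mu|^2/2+\mu^\top\Delta+|\Delta|^2/(2m)$. The first term is $mI+O(1)$. The second is at most $C\sqrt{mIu_m}\le C\ell^{5/8}$ in absolute value. The third lies in $[0,u_m]$. ∎

### A.2. Upper bounds

**Proof of Theorem 1.** Count runs that have not yet started as equal to one. The full mixture is then a mean-one martingale, and Ville's inequality bounds the error probability.

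Let $j\ge0$ be least with $h=2^j\ge1/I$, so that $1\le hI\le C$. Apply Lemma 3 with $\vartheta=\theta$ to the run $(h,h)$. This gives (2) for $N=\tau(b)$, with $b_\theta$ in place of $b$, $d'=d$ and $\Omega=C+\max_{i\le h}|Z_i|+\xi_{h,h}$. Lemma 4(a) finishes the proof. ∎

**Proof of Lemma 1.** Each of the three terms of $q$ is monotone. Comparison with integrals gives
$$\sum_hw_h\le1+\varepsilon a/\ell+2\varepsilon(1+\varepsilon)\le1+3\varepsilon.$$
Also $s_h+h/\varepsilon\le2\varepsilon^2\gamma$ and $L_h\le3\varepsilon^2\log(1/\varepsilon)\gamma\le L$. Hence the runs started in any $m$ consecutive times have total weight at most $(1+3\varepsilon)(m+2\varepsilon^2\gamma)$.

For any integrable stopping time $T$, optional stopping gives $\mathbb E_\infty[\Lambda^h_{k,T};T>k]\le\mathbb P_\infty(T>k)$. Together with Lemma 5, this yields
$$\mathbb E_\infty R_T\le(1+3\varepsilon)(\mathbb E_\infty T+2\varepsilon^2\gamma),\qquad \mathbb E_\infty U_T\le\mathbb E_\infty T.$$
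We may assume that the two ARLs are finite. For $T=T_{\gamma,\varepsilon}$, the first bound and $R_T\ge(1+5\varepsilon)\gamma$ give $\mathbb E_\infty T\ge\gamma$. At $T=T'_{\gamma,\varepsilon}$, one of the two statistics has reached its threshold. Dividing each by its threshold and adding gives $1\le(1-\varepsilon)\mathbb E_\infty T/\gamma+2\varepsilon^2$, so again $\mathbb E_\infty T\ge\gamma$.

Let $G(s)=\mathbb P_\infty(T_{\gamma,\varepsilon}>s)$. Runs alive during $(s,s+L]$ started in $(s-L,s+L)$, and their total weight is at most $4\varepsilon\gamma$. The same stopping argument gives
$$G(s)-G(s+L)\le4\varepsilon G(s-L).$$
The claim $G(s)\ge(1-8\varepsilon)G(s-L)$ is trivial for $s\le0$. If it holds at $s$, then $G(s-L)\le2G(s)$, and the display proves it at $s+L$. ∎

**Proof of Theorem 2.** Write $T=T_{\gamma,\varepsilon}$. Put $h_*=\max(1,1/I)$ and $\bar x=\log(\gamma/h_*)$. Then $\bar x\le x$ and $\ell-\bar x=\log^+(1/I)$. Condition on any history with $T>\nu$.

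*Case 1: $\bar x\ge1+3\log(1/\varepsilon)$.* Let $t_0=\lceil h_*\rceil$ and $t_1=\lfloor h_*(\bar x-1)/\varepsilon\rfloor$. Keep only the runs with $h\in[h_*,eh_*]$ and $\nu\le k<\nu+t_0$. They are alive at time $\nu+t$ for $t_0\le t\le t_1$.

There are at least $1/(2\varepsilon)$ such offsets. Each has $w_h\ge c\varepsilon q(\bar x)$ and $s_h\le t_0$, so the kept runs have total weight at least $c\,q(\bar x)h_*$. Apply Jensen's inequality to their weighted average, and then Lemma 3 with $\vartheta=\theta$. This gives (2) for $N=(T-\nu)\wedge t_1$, with
$$d'=d,\qquad b=\bar x-\log q(\bar x),\qquad\Omega=C+\max_{0\le i\le t_0}|Z'_i|+\bar\xi .$$
Here $\bar\xi$ is the weighted average of the $\xi_{h,k}$, so $\|\Omega\|_2\le C$. For $t<t_0$, inequality (2) is trivial.

Since $\varepsilon(1+\bar x)^{-2}\le q(\bar x)\le1$, we have $\bar x\le b\le C\bar x$. Therefore
$$y_1\le\bar x+\frac d2\log\bar x-\log q(\bar x)+C\le\bar x+a\log\ell+C.\tag{5}$$
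None of these constants depends on $\varepsilon$.

Since $t_1I\ge c\bar x/\varepsilon$, Lemma 4(a) gives $\mathbb P(T-\nu>t_1)\le C(t_1I)^{-2}\le1/2$ when $\varepsilon_0$ is small. This holds after every history, so it can be repeated at $\nu+t_1,\nu+2t_1,\dots$. Summing the geometric series,
$$I\,\mathbb E(T-\nu)\le I\,\mathbb EN+C/(t_1I)\le I\,\mathbb EN+C\varepsilon.\tag{6}$$
Now use $I\,\mathbb EN\le y_1+C$, and bound $q$ in (5) from below by each of its three terms. This proves the theorem in Case 1.

*Case 2: $\bar x<1+3\log(1/\varepsilon)$.* Now $I\le C_\varepsilon/\gamma$. The largest offset $h$ is at least $\varepsilon^3\gamma/e$, and each of its runs has weight at least $c_\varepsilon\gamma$. Let $m=\lceil h\rceil\le L_h$ and fix a unit vector $v$. For $k\ge\nu$, Lemma 3 with $\vartheta=v/\sqrt m$ gives
$$\log\Lambda^h_{k,k+m}\ge v^\top(S_{k+m}-S_k)/\sqrt m-C-\xi .$$
Here $\|\xi\|_2\to0$ as $\gamma\to\infty$. The first term has mean at least $-C_\varepsilon$ and variance tending to one. By the Berry–Esseen theorem, this run alone raises an alarm with probability at least $c_\varepsilon$.

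Every stretch of $\gamma$ observations contains such a trial, and disjoint stretches are independent. Hence $I\,\mathrm{WADD}_\theta(T)\le C_\varepsilon\gamma I\le C_\varepsilon$. ∎

**Lemma 7.** *Consider a sequence with $\gamma\to\infty$ and $\ell^{1/4}\le x\le\ell-\ell^{1/4}$.*

*(a) If $\varepsilon\to0$, $\gamma\ge\gamma_0(\varepsilon)$ and $\ell^{1/4}\ge4\log(1/\varepsilon)$, then $I\,\mathrm{CADD}_\theta(T_{\gamma,\varepsilon})\le x+r_\gamma-1-C_E+o(1)$.*

*(b) If $\varepsilon$ is fixed, then $I\,\mathrm{WADD}_\theta(T'_{\gamma,\varepsilon})\le x+r_\gamma-1+C\varepsilon+o(1)$.*

*Proof.* Let $\nu$ vary arbitrarily along the sequence. We pass to subsequences freely. Put $n=x/I$ and $y^*=x+r_\gamma+d/2$. Fix a real $u$ and $K>1$, and let $t=\sigma(y^*+u)$.

Wald's two identities and the overshoot bound give $\mathbb E|tI-y^*|=O(\sqrt x)$. Since $y^*/x\to1$, we get $t/n\to1$ in probability. Kolmogorov's inequality then gives $M_t=M_n+o_P(\sqrt n)$. The variable $\chi=|M_n|^2/n$ converges in law to $\chi^2_d$.

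(a) Write $T=T_{\gamma,\varepsilon}$ and work first under $\mathbb P_{\theta,\nu}$ without conditioning. The assumptions give $\varepsilon^{-4}\le1/I\le\varepsilon^4\gamma$. Keep only the runs with $hI\in[1/K,K]$ and $|k-\nu|\le K/I$. With probability tending to one, they are all alive at time $\nu+t$. There are $O(\varepsilon^{-2})$ of them, and each has $\|\xi_{h,k}\|_2=O(|\theta|)=O(\varepsilon^2)$. Hence $\max\xi_{h,k}=o_P(1)$.

Let $m=\nu+t-k$. Since $1/I=o(n)$, uniformly over the kept runs,
$$h+m=n(1+o_P(1)),\qquad S_{\nu+t}-S_k-(h+m)\mu=M_n+o_P(\sqrt n).$$
Lemma 3 with $\vartheta=\theta+M_n/n$ and the expansion of $H$ now give
$$\log\Lambda^h_{k,\nu+t}\ge y^*+u-Z'_{k-\nu}-hI+\frac\chi2-\frac d2\log\frac x{hI}-o_P(1).$$
Also $w_h\ge(1-o(1))\varepsilon a\ell^{-a}x^{d/2}$ and $e^{y^*}a\ell^{-a}=\gamma I/\Gamma(d/2)$. So the kept runs contribute to $R_{\nu+t}$ at least
$$(1-o_P(1))\,\gamma\, e^{u+\chi/2}\,\frac{\varepsilon\sum_h(hI)^{d/2}e^{-hI}}{\Gamma(d/2)}\,\min_h\mathcal A_h,\qquad \mathcal A_h=I\sum_k\frac{c_{h,k}}{w_h}e^{-Z'_{k-\nu}}.\tag{7}$$
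The fraction converges to $g_K=\Gamma(d/2)^{-1}\int_{1/K}^Kv^{d/2-1}e^{-v}dv$.

If $\nu\le K/I$, the head start gives $\min_h\mathcal A_h\ge e^{Z_\nu}/(K\varepsilon)\to\infty$ in probability. If $\nu>K/I$, the $\mathcal A_h$ are Riemann sums of mesh at most $K\varepsilon+I\to0$. Their minimum then converges in law to $\int_{-K}^Ke^{\mathcal Z_s}ds$.

Next we condition on $T>\nu$. The event $\mathcal H$ that the kept runs contribute less than $(1+5\varepsilon)\gamma$ depends only on observations after $\nu-L$. It is thus independent of $\{T>\nu-L\}$, and Lemma 1 gives
$$\mathbb P_{\theta,\nu}(T>\nu+t\mid T>\nu)\le\mathbb P_{\theta,\nu}(\mathcal H)/(1-8\varepsilon).$$
Take a subsequence along which $(\chi,\min_h\mathcal A_h)$ converges jointly. By (5) and (7), Lemma 4(b) applies under the conditional law to $N=(T-\nu)\wedge t_1$, with
$$\Xi=\tfrac12\chi_d^2+\log g_K+\log\int_{-K}^Ke^{\mathcal Z_s}ds .$$
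When $\nu\le K/I$, the probabilities tend to zero and any coupling of these terms will do.

The mean of $\Xi$ depends only on the marginal laws. By (1), it tends to $d/2+1+C_E$ as $K\to\infty$. Together with (6), this proves (a).

(b) Condition on any event in $\mathcal F_\nu$ on which no alarm has occurred. Since $T'_{\gamma,\varepsilon}\le T_{\gamma/\varepsilon,\varepsilon}$, the proof of Theorem 2 supplies (2) and (6), with $y_1\le y^*+C_\varepsilon$.

Let $\beta_K=\max_{0\le i\le K/I}(-Z_i')$. Consider $\vartheta=\theta+M_n/n+v/\sqrt n$ with $|v|\le K$. Summing the CUSUM increments from the index that attains $\beta_K$ gives, uniformly in $v$,
$$W^\vartheta_{\nu+t}\ge y^*+u+\beta_K+\frac\chi2-\frac{|v|^2}2-o_P(1).$$
Moreover $|\vartheta-\theta|=o_P(|\theta|)$, and the definition of $p_\gamma$ gives
$$p_\gamma(\theta)=(1+o(1))\,e^{-r_\gamma}\Big(\frac n{2\pi e}\Big)^{d/2}.\tag{8}$$
Integrating over $v$, we obtain
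$$U_{\nu+t}\ge(1-o_P(1))\,\gamma\, e^{u+\beta_K+\chi/2}\,\mathbb P(\chi_d^2\le K^2).$$
Apply Lemma 4(b) with
$$\Xi=\tfrac12\chi_d^2+\sup_{0\le s\le K}\mathcal Z_s+\log\mathbb P(\chi_d^2\le K^2)+\log(1-2\varepsilon).$$
Its mean tends to $d/2+1+\log(1-2\varepsilon)$ as $K\to\infty$. ∎

### A.3. The oracle

**Lemma 8.** *Suppose $\gamma\le\mathbb E_\infty T<\infty$, $D_\theta(T)<\infty$ and $x\ge0$. There is a joint law $\mathbb Q$ of $\nu$ and the data with the following properties. Given $\nu$ and the past, the observations after $\nu$ are i.i.d. $f_\theta$. The delay $N=T-\nu$ is positive and $\mathbb E_{\mathbb Q}N\le D_\theta(T)$. For some variable $\mathcal B>0$ and every $\mathcal F_T$-measurable $g\ge0$,*
$$\mathbb E_\infty g\ge\mathbb E_{\mathbb Q}\big[g\,e^{x-Z'_N}/\mathcal B\big].\tag{9}$$
*For CADD, $\mathbb E_{\mathbb Q}\mathcal B^{1/2}\le C$. For both criteria, if $\theta\to0$ and $x\to\infty$, then $\mathbb E_{\mathbb Q}\mathcal B^{1/2}=O(1)$ and $\mathbb E_{\mathbb Q}\log\mathcal B\le\kappa+o(1)$, uniformly in $T$.*

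*Proof.* Let $z_t=Z_t-Z_{t-1}$, $V_0=0$ and $V_{k+1}=(V_k+\alpha_k)e^{z_{k+1}}$. Take $\alpha_k=1$ for CADD and $\alpha_k=(1-V_k)^+$ for WADD. Put $\bar\alpha=\mathbb E_\infty\sum_{0\le k<T}\alpha_k$ and define
$$\mathbb Q(\nu=k,\ \text{data}\in A)=\mathbb E_{\theta,k}[\alpha_k;\,T>k,\,A]/\bar\alpha .$$
The first two properties follow from this definition. Since $V_T=\sum_{0\le k<T}\alpha_ke^{Z_T-Z_k}$, Wald's likelihood ratio identity gives
$$\mathbb E_\infty g=\bar\alpha\,\mathbb E_{\mathbb Q}[g/V_T].$$

*CADD.* Here $\bar\alpha=\mathbb E_\infty T\ge\gamma$, so (9) holds with $\mathcal B=I\sum_{j\in\mathbb Z}e^{-Z'_j}$. Let $\bar{\mathbb E}$ refer to independent variables $X_{\nu+j}$ with density $f_0$ for $j\le0$ and $f_\theta$ for $j>0$.

Suppose $f\ge0$ depends only on $(X_{\nu+j})_{j>-m}$. Enlarging $\{T>k\}$ to $\{T>k-m\}$ and using independence gives
$$\mathbb E_{\mathbb Q}f\le\frac{\sum_{k\ge0}\mathbb P_\infty(T>k-m)}{\mathbb E_\infty T}\,\bar{\mathbb E}f\le\Big(1+\frac m\gamma\Big)\bar{\mathbb E}f.\tag{10}$$
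Let $m_1=\lceil1/I\rceil\le2\gamma$, and let $\mathcal B_i$ be the part of $\mathcal B$ with $im_1\le|j|<(i+1)m_1$. On each side of zero, $e^{-Z'_j}$ is a product of independent mean-one factors under $\bar{\mathbb E}$. Splitting off the first $im_1$ factors and using Jensen's inequality gives
$$\bar{\mathbb E}\mathcal B_i^{1/2}\le2e^{-cIim_1}(Im_1)^{1/2}.$$
By (10), $\mathbb E_{\mathbb Q}\mathcal B_i^{1/2}\le C(i+1)e^{-ci}$. Summing gives $\mathbb E_{\mathbb Q}\mathcal B^{1/2}\le C$.

For $\eta>0$ and an integer $K$,
$$\log\mathcal B\le\log\eta+\log\Big(1+\eta^{-1}\sum_{i<K}\mathcal B_i\Big)+\eta^{-1/2}\sum_{i\ge K}\mathcal B_i^{1/2}.$$
Apply (10) to the middle term, noting that $Km_1/\gamma\to0$. This term is uniformly integrable under $\bar{\mathbb E}$, so Donsker's theorem gives
$$\limsup\mathbb E_{\mathbb Q}\log\mathcal B\le\mathbb E\log\Big(\eta+\int_{\mathbb R}e^{\mathcal Z_s}ds\Big)+C\eta^{-1/2}\sum_{i\ge K}(i+1)e^{-ci}.$$
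Let $K\to\infty$, then $\eta\to0$, and use (1).

*WADD.* Under $\mathbb Q$ we have $V_\nu+\alpha_\nu=1$, so $V_T=\max_{0\le j<N}e^{Z_N'-Z'_j}$. Thus (9) holds with
$$\mathcal B=(\gamma I/\bar\alpha)\sup_{j\ge0}e^{-Z'_j}.$$
By Ville's inequality, the supremum exceeds $v\ge1$ with probability at most $1/v$. It remains to show that $\bar\alpha\ge(1-o(1))\gamma I$.

Let $u_t=(\log V_t)^-\le|z_t|$ for $t\ge1$. Since $Z_T+\sum_{t=1}^Tu_t=W_T^\theta\ge0$, Wald's identity gives $\mathbb E_\infty\sum_{t=1}^Tu_t\ge\Phi(\theta)\mathbb E_\infty T$. For $0<\eta<1$,
$$\alpha_t=1-e^{-u_t}\ge(1-\eta)u_t-|z_t|^3/\eta .$$
Since $\alpha_0=1\ge\alpha_T$, we obtain $\bar\alpha\ge[(1-\eta)\Phi(\theta)-C|\theta|^3/\eta]\,\mathbb E_\infty T$. Take $\eta=|\theta|^{1/2}$. ∎

In lower bounds we may assume $\mathbb E_\infty T<\infty$. Otherwise, truncating $T$ at a large constant keeps the ARL above $\gamma$ and increases neither delay.

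**Proof of Lemma 2.** Take $g=1$ in (9). Jensen's inequality and Wald's identity give $ID_\theta(T)\ge x-\mathbb E_{\mathbb Q}\log\mathcal B$. Since $\mathrm{WADD}\ge\mathrm{CADD}\ge0$, this proves all the lower bounds.

For the CADD upper bound, use the procedure of Section 2.2 with the single offset $h=1/I$, the weight $w_h=1$, and every estimate replaced by $\theta$. Let $\varepsilon\to0$ so slowly that $\gamma\ge\gamma_0(\varepsilon)$ and $x\ge4\log(1/\varepsilon)$. The proof of Lemma 1 is unchanged.

Now $\log\Lambda^h_{k,t}=Z_t-Z_k$ exactly. Case 1 of Theorem 2 therefore gives (2) and (6) with $b=x$ and $d'=0$. At $t=\sigma(x+u)$, the bound (7) becomes $\gamma e^u\mathcal A_h$. The argument after (7), with $y^*=x$ and $\Xi=\log\int_{-K}^Ke^{\mathcal Z_s}ds$, gives $ID_\theta^*\le x-1-C_E+o(1)$.

For WADD, stop when $\psi(W^\theta_t)\ge\gamma\Phi(\theta)$. The ARL is at least $\gamma$ by Lemma 5. The threshold for $W^\theta$ is $b=x+o(1)$, so (2) holds with $d'=0$ and $\Omega=0$. For $t\ge K/I$ we have $W^\theta_{\nu+t}\ge Z'_t+\beta_K$. Apply Lemma 4(b) with $y^*=x$ and $\Xi=\sup_{0\le s\le K}\mathcal Z_s$, and let $K\to\infty$. ∎

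### A.4. The minimax loss

**Proof of Theorem 3.** Suppose first that $x<\ell^{1/4}$ or $x>\ell-\ell^{1/4}$. Then $\min\{x^+,\log^+(1/I)\}\le\ell^{1/4}$. Apply Theorem 2, at level $\gamma/\varepsilon$ in the case of $T'_{\gamma,\varepsilon}$, and Lemma 2. The loss is at most $\frac{d+1}2\log\ell+C_\varepsilon$, which is below $r_\gamma$ for large $\gamma$.

In the remaining range, $ID^*_\theta=x-\kappa+o(1)$ uniformly. The WADD claim follows from Lemma 7(b). If the CADD claim failed, it would fail by a fixed amount along a sequence with $\varepsilon\to0$ and $\gamma$ as large as we wish. This contradicts Lemma 7(a). ∎

**Proof of Theorem 4.** We build a density estimate for $\mu$ from the data available at the alarm. It uses neither $\theta$ nor $\nu$.

Let $\hat m$ be the least integer $m\in[\ell^3,T]$ with
$$\frac{|S_T-S_{T-m}|^2}{2m}\ge\log\frac\gamma m-\ell^{3/4}.\tag{11}$$
Let $g_1$ be the normal density with mean $(S_T-S_{T-\hat m})/\hat m$ and covariance $\mathrm{Id}/\hat m$. Put $g_1=0$ if there is no such $m$. Define
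$$g(v)=g_1(v)+\ell^{-2}|v|^{-d}\,\mathbf 1\{\gamma^{-1}\le|v|\le1\}.$$
Then $\int g\le1+C/\ell$ for every sample.

Parameters with $\rho_T(\theta)>r_\gamma+\log\ell$ contribute at most $1/\ell$ to the integral in the theorem. Fix any other $\theta$ in the region, so that $ID_\theta(T)\le x+C\log\ell$. Put $n=x/I$, which lies in $[\gamma^\delta,\gamma]$ for large $\gamma$, and take $\mathbb Q$ from Lemma 8. All estimates below are uniform in $\theta$ and $T$.

*Step 1: the delay concentrates.* By (9) with $g=1$, we have $\mathbb E_{\mathbb Q}(x-Z'_N-\log\mathcal B)^+\le1$. Hence $\mathbb E_{\mathbb Q}(x-Z'_N)^+\le C$. Since $\mathbb E_{\mathbb Q}Z_N'\le x+C\log\ell$, it follows that $\mathbb E_{\mathbb Q}|Z_N'-x|\le C\log\ell$.

Wald's second identity gives
$$\mathbb E_{\mathbb Q}|M_N|^2=\operatorname{tr}(J)\,\mathbb E_{\mathbb Q}N\le(1+o(1))\,dn.\tag{12}$$
As $Z'_N=NI+\theta^\top M_N$, we get $\mathbb E_{\mathbb Q}|NI-x|\le C\sqrt\ell$. Let $\mathcal G$ be the event that $|NI-x|\le\ell^{2/3}$ and that the conclusion of Lemma 6 holds for the post-change observations. Then $\mathbb Q(\mathcal G^c)\le C\ell^{-1/6}$.

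*Step 2: the window $\hat m$ locates the change.* The right side of (11) equals $x-\log x+\log(n/m)-\ell^{3/4}$. On $\mathcal G$ we have $\ell^3\le N\le2n$. The lower bound of Lemma 6 shows that $m=N$ satisfies (11), so $\hat m\le N$. The upper bound of Lemma 6 then gives $\hat mI\ge x-2\ell^{3/4}$. Thus, on $\mathcal G$,
$$\hat m=n(1+o(1)),\qquad 0\le N-\hat m\le n_1:=3\ell^{3/4}/I=o(n).$$

*Step 3: the estimate is large at $\mu$.* On $\mathcal G$,
$$\log g(\mu)\ge\frac d2\log\frac{\hat m}{2\pi}-\frac{\big(|M_N|+\max_{0\le k\le n_1}|M_k|\big)^2}{2\hat m}.$$
Doob's inequality gives $\mathbb E_{\mathbb Q}\max_{0\le k\le n_1}|M_k|^2=o(n)$. Off $\mathcal G$, the second term of $g$ gives $\log g(\mu)\ge\frac d2\log n-C\log\ell$, because $|\mu|^2\asymp x/n$. Using (12) and $\mathbb Q(\mathcal G^c)\log\ell\to0$, we obtain
$$\mathbb E_{\mathbb Q}\log g(\mu)\ge\frac d2\log\frac n{2\pi e}-o(1).$$

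*Step 4: integration.* Apply Jensen's inequality to (9), and then use (8):
$$\mathbb E_\infty g(\mu)\ge\exp\big\{\mathbb E_{\mathbb Q}\log g(\mu)+x-ID_\theta(T)-\kappa-o(1)\big\}\ge(1-o(1))\,e^{r_\gamma-\rho_T(\theta)}p_\gamma(\theta).$$
The delay is lower semicontinuous in $\theta$, hence measurable. The map $\theta\mapsto\mu$ is injective, with Jacobian $1+o(1)$ on the region. By Tonelli's theorem, the integral of the left side over the parameters considered is at most $1+o(1)$. ∎

**Proof of Corollary 1.** The upper bound follows from Lemma 1 and Theorem 3 by a diagonal choice of $\varepsilon$.

The region in Theorem 4 has $p_\gamma$-measure tending to $(1-\delta)^a-\delta^a$. By Theorem 4 and Lemma 2, every $T$ with ARL at least $\gamma$ satisfies
$$\sup_\theta\mathcal E_\theta(T)\ge r_\gamma+\log\big((1-\delta)^a-\delta^a\big)-o(1).$$
Let $\delta\to0$. The claim for fixed $\varepsilon$ follows from Theorem 2 and Lemma 2. ∎

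**Proof of Proposition 1.** On a window of length $m$, the GLR statistic is $|S_{i+m}-S_i|^2/(2m)$. The adaptive log-likelihood ratio is no larger, because its regret is a sum of nonnegative Bregman divergences [1, Theorem 3].

Apply Lemma 6 with $n=\ell/I$, and fix $0<\eta<1$. The function $m\mapsto mI+\log(n/m)$ is convex. Its maximum on $[1,(1-\eta)n]$ is therefore $(\max\{\beta,1-\eta\}+o(1))\ell$, which is below the threshold by a fixed multiple of $\ell$. With probability tending to one, there is no alarm by time $(1-\eta)n$.

Hence $ID_\theta(T)\ge(1-o(1))\ell$, whereas $ID_\theta^*=(1-\beta)\ell+O(1)$ by Lemma 2. ∎
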